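# Causal Self-Attention Networks Need Logarithmically Many Layers to Process Nested Quotation Marks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two self-attention layers generate $\mathsf{Dyck}_{k,D}$, the language of $k$ types of brackets nested to depth at most $D$, however large $D$ is. The construction relies on each token announcing whether it opens or closes a constituent. We ask what happens when this one bit is erased, so that brackets become quotation marks. With two types of marks, a constant number of layers still suffices. With three or more, we prove that the optimal number of layers is $(1+o(1))\log_\lambda D$, where $3\le\lambda\le 3.57$ is the growth rate of the shortest nontrivial words in the derived series of a free group. The upper bound uses one softmax head per layer. The lower bound is unconditional. It covers causal networks of any fixed width, with arbitrary positional encodings and exact soft or hard attention, provided that the input-dependent part of each representation takes boundedly many values. We also show that attention keeps its memory advantage over recurrence if a small error probability is allowed: $O(\log^2 D)$ bits per token suffice, whereas a recurrent model needs $\Omega(D)$ bits.

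## 1 Introduction

Bounded-depth Dyck languages are a standard test of whether a sequence model can handle hierarchy (Hewitt et al., 2020). Yao et al. (2021) showed that self-attention passes this test very economically. One layer computes the depth of each token, as the number of opening brackets minus the number of closing ones. A second layer uses the depth to look up the top of the stack. The number of layers does not depend on the depth bound $D$.

That argument uses a feature which the brackets supply for free. Each token carries an *openness bit*, so the stack operations can be read off before any parsing is done. In language, whether a word starts a dependency or completes one often depends on the context. Straight quotation marks are the simplest example:

> " She said ' he wrote " no " ' "

The first, third, fourth and sixth marks are the same symbol. Two of them open a quotation and two of them close one.

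Does self-attention still process bounded hierarchy in a constant number of layers when the openness bit is missing? We study $\mathsf{Quote}_{k,D}$, the image of $\mathsf{Dyck}_{k,D}$ under the map that identifies the two brackets of each type. For a recurrent model the change costs nothing, since it can pop when the new mark equals the top of the stack and push otherwise. For attention there is a circularity. The depth is needed to find the top of the stack, and the top of the stack is needed to update the depth.

Counting helps only in part. In a well-nested string, each mark occurs equally often at even and at odd positions. With three marks, however, both $aabbcc$ and $abcabc$ pass this test, and the second leaves six quotations open. We show that the test can be iterated, each layer counting with respect to the distinctions made by the layer below. Every layer then multiplies the depth that can be handled by at least three.

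Our main result is that nothing does substantially better. Sharp attention, extra heads, greater width and specially designed positional encodings save at most $O(\log\log D)$ layers in total. The proof hides a nested commutator from the network, one layer at a time. Thus erasing one bit per token raises the number of layers from two to $\Theta(\log D)$, and the leading constant is a known invariant of the free group.

## 2 Related work

Hahn (2020) proved limitations of self-attention on unbounded Dyck languages, and Yao et al. (2021) avoided them by bounding the depth. Bhattamishra et al. (2024) showed that a single layer needs linear size to recognize $\mathsf{Dyck}_{2,2}$. For general automata, Liu et al. (2023) gave simulations with $O(\log n)$ layers on inputs of length $n$. For solvable automata they gave simulations whose number of layers is polynomial in the number of states, which for $\mathsf{Quote}_{k,D}$ is exponential in $D$. Their lower bound concerns non-solvable automata and assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$. We know of no earlier analysis of bounded Dyck languages without the openness bit.

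Depth hierarchies are known for masked hard attention (Yang et al., 2024), and for fixed-precision softmax attention with particular positional encodings (Yang et al., 2025). Chen et al. (2024) proved multi-layer lower bounds for causal networks on a function composition task whose alphabet grows with the input. From them we take the strategy of making a long early block indistinguishable to all later tokens. From Kozachinskiy (2024) and Kozachinskiy et al. (2025) we take the use of VC dimension against one layer of real-valued attention. The commutator gadget is that of Barrington (1989). Our lower bound combines these ideas recursively, for a fixed regular language and arbitrary positional encodings, while controlling the nesting depth of the hard strings.

The algebra behind our construction is classical. Myasnikov et al. (2010) describe free solvable groups by flows on graphs, and Ushakov (2014) solves their word problem by randomized refinement of the prefixes of a word. Stacking one layer per abelian factor also appears in Liu et al. (2023) and, for state-space models, in Shakerinava et al. (2026). The constant $\lambda$ is due to Elkasapy and Thom (2015).

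## 3 Preliminaries

### 3.1 Quote Languages

Let $\Sigma=\{q_1,\dots,q_k\}$, and let $\gamma,\omega$ be start and end tokens. Define $\mathsf{Quote}_{k,D}\subseteq\gamma\Sigma^*\omega$ by replacing both brackets of type $a$ with $q_a$ in the strings of $\mathsf{Dyck}_{k,D}$.

Deleting adjacent equal marks reduces any string to a unique *reduced word*. Reduced words form the group
$$G=\langle q_1,\dots,q_k\mid q_1^2=\dots=q_k^2=1\rangle .$$
A string *spells* the element to which it reduces. We write $|a|$ for the length of the reduced word $a$. The *depth* of a string is the length of the element it spells.

A string $\gamma u\omega$ belongs to $\mathsf{Quote}_{k,D}$ exactly when $u$ spells $1$ and all prefixes of $u$ have depth at most $D$. Indeed, the stack of a Dyck string spells the same element as the prefix read so far, so its size is at least the depth. Conversely, popping whenever possible gives a bracketing whose stack is the reduced word.

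We call $\gamma u$ a *legal prefix* if all prefixes of $u$ have depth at most $D$. Its set of legal next tokens is

- $\Sigma\cup\{\omega\}$ at depth $0$;
- $\Sigma$ at depths strictly between $0$ and $D$;
- the last mark of $u$ alone at depth $D$, since that mark must have been pushed.

**Derived series.** Let $E_0\le G$ consist of the elements of even length. Let $E_{t+1}=[E_t,E_t]$, where $[a,b]=aba^{-1}b^{-1}$. Each $E_t$ is normal in $G$. Define
$$g_t=\min\{|a|:a\in E_t,\ a\ne1\},\qquad s=s_k(D)=\min\{t:g_t>D\},$$
with $g_t=\infty$ if $E_t$ is trivial. For $k\ge3$ we have $g_0=2$ and $g_1=6$, the latter attained by $q_1q_2q_3q_1q_2q_3$. Lemma A.3 shows that $g_{t+1}\ge3g_t$, so $s\le\lceil\log_3D\rceil$.

### 3.2 Self-attention Networks

On input $w_{1:n}$ with $w_1=\gamma$, the initial representation $\mathbf x_{i,0}$ is the embedding of $w_i$ plus a positional encoding $\mathbf p_{n,i}$. Layer $\ell\in\{1,\dots,L\}$ computes
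$$\mathbf x_{i,\ell}=F_\ell(\mathbf x_{i,\ell-1},\mathbf a_{i,\ell}),$$
where $\mathbf a_{i,\ell}$ concatenates the outputs of the heads. The width, the number of heads and the maps $F_\ell$ do not depend on $n$.

**Attention.** All heads are *causal*: position $i$ attends to positions $j\le i$. Values are linear in $\mathbf x_{j,\ell-1}$. The constructions use dot-product scores. In the lower bound, a score may be any real function of $n,i,j,\mathbf x_{i,\ell-1},\mathbf x_{j,\ell-1}$. A head may use softmax, or it may return the leftmost, rightmost or average value among the positions of highest score. Arithmetic is exact.

**Feed-forward network.** Each $F_\ell$ is built from affine maps, ReLU, residual connections, layer normalization and rounding to a finite set. The lower bound allows any semialgebraic map, that is, any map whose graph is a finite Boolean combination of polynomial inequalities.

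**Content.** A network has *finite content* if, for some constant $K$ and all $n,i,\ell$, the vector $\mathbf x_{i,\ell}$ takes at most $K$ values over all inputs of length $n$. We then say that it uses $\log_2K$ bits of content per layer.

Positional information is not charged. For example, a network has finite content if it rounds its activations between layers to a fixed number format, while keeping positional encodings at unlimited precision. The two-layer generator of Yao et al. also has finite content, once its depth counter is clipped on illegal inputs.

### 3.3 Language Generation and Recognition

A decoder reads $\mathbf x_{n,L}$, where $n$ is the length of the string fed to the network.

**Definition 3.1 (Generation).** The decoder outputs a distribution on the next token. The network *generates* $\mathcal L\subseteq\gamma\Sigma^*\omega$ if there is $\epsilon>0$ such that a string of $\gamma\Sigma^*\omega$ lies in $\mathcal L$ exactly when each token after $\gamma$ has probability at least $\epsilon$ given the preceding ones.

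**Definition 3.2 (Recognition).** The decoder outputs a bit. The network *recognizes* $\mathcal L$ if, on $\gamma\Sigma^*\omega$, this bit indicates membership in $\mathcal L$.

## 4 Theoretical Results

We state the results here and describe the construction in Section 5. Appendices A–C complete the proofs. Throughout, $s=s_k(D)$.

**Theorem 4.1 (Soft attention, $\mathsf{Quote}_{k,D}$ generation).** For all $k\ge2$ and $D\ge1$, a network with $s+3$ layers and one softmax head per layer generates $\mathsf{Quote}_{k,D}$. It uses the positional encoding $(-1)^i$, feed-forward networks of size $\mathrm{poly}(k,D)$, and $O(D\log k)$ bits of content per layer.

**Theorem 4.2 (Small memory).** For all $k\ge2$, $D\ge1$ and $0<\delta<1$, there is a distribution over networks with $s+3$ softmax layers and $O(\log(kD/\delta))$ bits of content per layer that has the following property. On each legal prefix, of any length, the network predicts exactly the set of legal next tokens with probability at least $1-\delta$.

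**Theorem 4.3 (Layer lower bound).** Let $k\ge3$ and $D\ge2$. If an $L$-layer causal network with finite content generates or recognizes $\mathsf{Quote}_{k,D}$, then
$$D<(15L+2)\,g_L,\qquad\text{and hence}\qquad L>s-\log_3s-4 .$$
This holds for all widths, numbers of heads, positional encodings and content bounds.

**The optimal number of layers.** Let $\beta(t)$ be the length of the shortest nontrivial element in the $t$-th derived subgroup of the free group of rank two. Elkasapy and Thom (2015, Lemma 2.1 and Theorem 2.2) prove that $\lambda=\lim_t\beta(t)^{1/t}$ exists and that $3\le\lambda\le(3+\sqrt{17})/2$. By Lemma A.3, $g_t^{1/t}\to\lambda$ for every $k\ge3$. Theorems 4.1 and 4.3 therefore give the following.

**Corollary 4.4.** Fix $k\ge3$. As $D\to\infty$, the least number of layers of a causal finite-content network that generates $\mathsf{Quote}_{k,D}$ is
$$(1+o(1))\log_\lambda D=(c+o(1))\log_2D,$$
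where $c\in[0.545,0.631]$ does not depend on $k$.

The same holds for recognition, and also if the only positional encoding is the scalar $i/n$ of Yao et al. (Appendix B.4).

**Two marks versus three.** For $k=2$ the group $E_0$ is cyclic, so $s\le1$ and four layers suffice for every $D$. The third type of mark is what makes the number of layers grow.

**Comparison to recurrent processing.** For fixed $k\ge3$ and $\delta=1/3$, Theorem 4.2 uses $O(\log^2D)$ bits per token, summed over all layers. A recurrent model with the same guarantee needs $\Omega(D)$ bits of state (Appendix B.5). As in Yao et al., this compares the memory of one token with the recurrent state. The attention network retains all earlier tokens.

## 5 Constructions

One construction proves Theorems 4.1 and 4.2. It assigns names to stack operations, refines the names $s$ times, and then uses them to recover the missing openness bit.

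### 5.1 Summing along a Walk

Let $T$ be the tree whose vertices are the elements of $G$, with an edge labelled $q$ between $v$ and $vq$. Its root is $1$. Each edge $e$ has one endpoint of even length, denoted $e^+$, and it is determined by $e^+$ and its label.

The input traces a walk $v_1=1$, $v_i=v_{i-1}w_i$. Let $e_i$ be the edge crossed at position $i\ge2$, and let $\sigma_i=(-1)^i$. For a real function $f$ on edges, put
$$I_f(v)=\sum_{r=1}^{|v|}(-1)^{r-1}f(e^r),$$
where $e^1,e^2,\dots$ is the path from the root to $v$. Since $|v_i|\equiv i-1\pmod 2$, both a push and a pop at position $i$ change $I_f$ by $\sigma_if(e_i)$. Hence
$$\sum_{j=2}^{i}\sigma_jf(e_j)=I_f(v_i).\tag{1}$$
The left side can be computed by attention. On a legal prefix, the right side has at most $D$ terms. Everything that has already been closed cancels exactly.

### 5.2 $(s+3)$-layer Soft-Attention Network

**Representation.** Fix a prime $P>D$. For $1\le t\le s$ and $q\in\Sigma$, choose independent uniformly random polynomials $r_{t,q}$ of degree less than $D$ over $\mathbb F_P$. Identify $\mathbb F_P$ with $\{0,\dots,P-1\}$.

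Set $\varphi_0=0$. For an edge $e$ with label $q$, define recursively
$$\psi_t(e)=(\varphi_t(e^+),q),\qquad f_{t+1}(e)=r_{t+1,q}(\varphi_t(e^+)),\qquad\varphi_{t+1}(v)=I_{f_{t+1}}(v)\bmod P .$$
We call $\psi_t(e)$ the $t$-th *name* of $e$. Position $i$ stores its token, $\sigma_i$, the current name of $e_i$, and the keys and values needed by the next layer.

In every layer, the start token has value $1$ in one reserved coordinate and $0$ in all others. Other tokens have value $0$ in the reserved coordinate. This lets the feed-forward network remove the softmax denominator (Lemma B.1).

**First layer – initialization.** Attention is unused. Since $\psi_0(e_i)=(0,w_i)$, the feed-forward network can write down this name and, if $s\ge1$, the binary digits of $f_1(e_i)$ multiplied by $\sigma_i$.

**Layers $2$ to $s+1$ – refining names.** Layer $t+1$ attends uniformly. By (1), applied to each binary digit of $f_t$, it obtains $I_{f_t}(v_i)$. Subtracting $\sigma_if_t(e_i)$ gives $I_{f_t}(v_{i-1})$. The even endpoint $e_i^+$ is $v_i$ for odd $i$ and $v_{i-1}$ for even $i$. So the feed-forward network can compute $\psi_t(e_i)$ and prepare the next layer.

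**Layer $s+2$ – recovering openness.** Encode $\psi_s(e)$ injectively as $\nu(e)\in\{\pm1\}^\mu$, with $\mu=O(\log(kP))$. Let $\tau=\frac12\ln(4D)$. Position $i$ uses the query $\tau(\nu(e_i),-\mu)$. Position $j\ge2$ has key $(\nu(e_j),1)$ and value $\sigma_j$, and the start token has key $0$.

The unnormalized weight of position $j\ge2$ depends only on the query and on $e_j$. It is $1$ if $e_j$ has the same name as $e_i$, and at most $1/(4D)$ otherwise. Let $\chi_e$ be the indicator of the edges with the same name as $e$. By (1), the weighted sum of the values is within $1/4$ of the integer $I_{\chi_{e_i}}(v_i)$.

The feed-forward network recovers this integer. Subtracting $1$ when $i$ is even gives $I_{\chi_{e_i}}(e_i^+)$. It then outputs $\sigma_if^*(e_i)$, where
$$f^*(e)=\begin{cases}+1&\text{if }I_{\chi_e}(e^+)=0,\\-1&\text{otherwise.}\end{cases}$$

**Layer $s+3$ – depth counting.** Uniform attention gives $I_{f^*}(v_i)$.

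Suppose that the edges $e^1,e^2,\dots$ on the path to $v_i$ have distinct names $\psi_s$. Then $I_{\chi_{e^r}}$ is $0$ at the endpoint of $e^r$ nearer the root and $\pm1$ at the other endpoint. The nearer endpoint is the even one exactly when $r$ is odd. So $f^*(e^r)=(-1)^{r-1}$, and
$$I_{f^*}(v_i)=|v_i|.\tag{2}$$
The depth and $w_i$ determine the legal next tokens.

Each quantity summed above is $\sigma_j$ times a function of the edge $e_j$, whether or not names collide. Consequently, collisions away from the path to $v_i$ have no effect on the prediction. Lemma B.2 shows that collisions on this path are unlikely.

## 6 Discussion

The constant-layer processing of bounded Dyck languages depends on the stack operations being visible in the input. When they must be inferred, a causal network needs logarithmically many layers in the nesting depth, although a recurrent model is unaffected.

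Our results concern expressivity at all input lengths, and we ran no experiments. The strings in the lower bound are extremely long, so it does not predict failure at a particular practical length. The proof also uses both causality and finite content. It leaves open bidirectional networks, and networks that pass $\Theta(\log n)$ input-dependent bits between layers. Two further questions are whether the additive $O(\log\log D)$ gap can be closed, and whether exact generation is possible with $\mathrm{polylog}(D)$ bits per token.

## References

- Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer and R. Kumar. 2004. The sketching complexity of pattern matching. *RANDOM*.
- D. A. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38.
- S. Bhattamishra, M. Hahn, P. Blunsom and V. Kanade. 2024. Separations in the representational capabilities of Transformers and recurrent architectures. arXiv:2406.09347.
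- L. Chen, B. Peng and H. Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- A. Elkasapy and A. Thom. 2015. On the length of the shortest non-trivial element in the derived and the lower central series. *J. Group Theory* 18. arXiv:1311.0138.
- P. Goldberg and M. Jerrum. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- J. Hewitt, M. Hahn, S. Ganguli, P. Liang and C. Manning. 2020. RNNs can generate bounded hierarchical languages with optimal memory. *EMNLP*.
- A. Kozachinskiy. 2024. Lower bounds on transformers with infinite precision. arXiv:2412.20195.
- A. Kozachinskiy et al. 2025. Strassen attention, split VC dimension and compositionality in Transformers. arXiv:2501.19215.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. 2023. Transformers learn shortcuts to automata. *ICLR*.
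- W. Merrill and A. Sabharwal. 2024. The expressive power of Transformers with chain of thought. *ICLR*.
- P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. 1998. On data structures and asymmetric communication complexity. *JCSS* 57.
- A. Myasnikov, V. Roman'kov, A. Ushakov and A. Vershik. 2010. The word and geodesic problems in free solvable groups. *Trans. AMS* 362.
- N. Sauer. 1972. On the density of families of sets. *J. Combin. Theory A* 13.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar. 2026. The expressive limits of diagonal SSMs for state-tracking. *ICLR*.
- A. Ushakov. 2014. Algorithmic theory of free solvable groups: randomized computations. *J. Algebra* 407.
- A. Yang, M. Cadilhac and D. Chiang. 2025. Knee-deep in C-RASP: a Transformer depth hierarchy. arXiv:2506.16055.
- A. Yang, D. Chiang and D. Angluin. 2024. Masked hard-attention Transformers recognize exactly the star-free languages. arXiv:2310.13897.
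- S. Yao, B. Peng, C. Papadimitriou and K. Narasimhan. 2021. Self-attention networks can process bounded hierarchical languages. *ACL*. arXiv:2105.11115.

## A Flows and the Derived Series

Let $X_t$ be the multigraph on $G/E_t$ with an edge labelled $q$ between $x$ and $xq$. It is bipartite, and we orient its edges from even to odd vertices. Every vertex meets exactly one edge of each label. A string therefore defines a walk from each vertex, and this walk is closed exactly when the string spells an element of $E_t$.

The *flow* of a walk assigns to each edge its number of forward traversals minus its number of backward traversals. It depends only on the starting vertex and the element spelled. A walk with zero flow is closed.

The next lemma is the cut-and-paste step from the classification of surfaces, with the lengths recorded.

**Lemma A.1.** Let $W$ be a walk in $X_t$ from a vertex $o$, with length $m$ and zero flow. Then the element it spells equals $[a_1,b_1]\cdots[a_r,b_r]$, where

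1. each $a_j$ and $b_j$ is spelled by a closed walk at $o$ of length at most $2m$ that uses only edges of $W$;
2. each partial product $[a_1,b_1]\cdots[a_j,b_j]$ has length at most $2m$.

*Proof.* Pair each traversal of an edge with a traversal of the same edge in the opposite direction. If no two pairs interleave, we can repeatedly delete an adjacent pair. Then $W$ spells $1$ and we take $r=0$.

Otherwise, writing bars for reversal,
$$W=A\,e\,B\,e'\,C\,\bar e\,Y\,\bar e'\,Z$$
for single steps $e,e'$ and walks $A,B,C,Y,Z$. Put
$$W'=AYCBZ,\qquad U=A\,e\,B\,e'\,C\,\bar e\,\bar A,\qquad U'=A\,Y\,C\,\bar e\,\bar A .$$
The endpoints match, so all three are closed walks at $o$. The walk $W'$ has zero flow and length $m-4$, and $U,U'$ have length at most $2m$. Cancelling backtracks gives
$$[U,U']=A\,e\,B\,e'\,C\,\bar e\,Y\,\bar e'\,\bar B\,\bar C\,\bar Y\,\bar A ,$$
so $W=[U,U']\,W'$ in $G$.

Repeat with $W'$. After $j$ steps, the product of the commutators is $WW_j^{-1}$ for a walk $W_j$ of length at most $m$. This proves (2). ∎

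**Corollary A.2.** A walk in $X_t$ has zero flow if and only if it spells an element of $E_{t+1}$.

*Proof.* One direction follows from Lemma A.1, because closed walks spell elements of $E_t$. For the other, flow from a fixed vertex is a homomorphism from $E_t$ to an abelian group, so it vanishes on $E_{t+1}$. ∎

Part (1) below is the analogue for $G$ of Theorem 4.1 of Elkasapy and Thom (2015).

**Lemma A.3.**

1. For all $t$, $g_{t+1}\ge3g_t$.
2. For $k\ge3$, $\beta(t)/(2k)\le g_t\le2\beta(t)$.

*Proof.* (1) We may assume $g_{t+1}<\infty$. Let $a\in E_{t+1}$ be nontrivial, and let $\Gamma\subseteq X_t$ be the subgraph traced by its reduced word. The flow is zero, so each edge of $\Gamma$ is traversed at least twice.

If $\Gamma$ had at most one independent cycle, its closed walks at the starting vertex would spell a cyclic group. Lemma A.1 would then give $a=1$. So $\Gamma$ contains either two edge-disjoint cycles, or three internally disjoint paths with the same endpoints.

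A cycle in $X_t$ spells a nonempty reduced word in $E_t$, and so has at least $g_t$ edges. In either case $\Gamma$ has at least $3g_t/2$ edges. Hence $|a|\ge3g_t$.

(2) The group $E_0$ is free on $z_a=q_aq_k$ for $a<k$. Substituting $z_1,z_2$ into a shortest nontrivial word of the $t$-th derived subgroup of the free group of rank two gives $g_t\le2\beta(t)$.

Conversely, $q_aq_b=z_az_b^{-1}$, where $z_k=1$. So an element of $E_0$ of length $m$ is a product of at most $m$ factors $z_a^{\pm1}$. The map $z_a\mapsto x^ayx^{-a}$ embeds $E_0$ in the free group on $x,y$. It sends $E_t$ into the $t$-th derived subgroup and each $z_a$ to a word of length less than $2k$. ∎

## B Construction Details of Section 5

### B.1 Feed-forward Networks

**Lemma B.1.** Suppose that a head outputs $(S_1,\dots,S_m,1)/Z$, where $Z>0$ and each $S_b$ is within $1/4$ of an integer in $[-D,D]$. A feed-forward network of size $\mathrm{poly}(m,D)$ recovers these integers exactly, without knowing $Z$.

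*Proof.* We use layer normalization as in Yao et al. (2021). Applied to $(\mathbf z,-\mathbf z)$, it returns a fixed multiple of $(\mathbf z,-\mathbf z)/\|\mathbf z\|$. Other coordinates bypass it through a residual connection. We thus obtain $(S,1)/\|(S,1)\|$, where $\|(S,1)\|\le B=\sqrt{m(D+1)^2+1}$.

For a half-integer $\theta$, the linear form $y=(S_b-\theta)/\|(S,1)\|$ satisfies $|y|\ge1/(4B)$. Therefore
$$\mathrm{ReLU}(4By)-\mathrm{ReLU}(4By-1)=\mathbf 1[S_b>\theta].$$
The $2D$ half-integers in $[-D,D]$ determine the integer nearest to $S_b$. ∎

By (1), the hypothesis of the lemma holds on legal prefixes in each of layers $2$ to $s+3$. All remaining operations are Boolean circuits of size $\mathrm{poly}(k,D,\log P)$, which ReLU networks simulate exactly. The start token is recognized by its flag and keeps the key and value specified in Section 5.2.

Between layers, a token occupies $O(\log(kP))$ coordinates in $\{-1,0,1\}$. We end each layer by rounding to this set. This changes nothing on legal prefixes, and it ensures finite content on all inputs.

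### B.2 Distinctness of Names

**Lemma B.2.** Fix $v$ with $|v|\le D$. With probability at least $1-sD^2/P$, the edges on the path from the root to $v$ have distinct names $\psi_s$.

*Proof.* Call $t$ *good* if any two even vertices $u,u'$ on the path with $\varphi_t(u)=\varphi_t(u')$ satisfy $u^{-1}u'\in E_t$. Then $0$ is good.

Condition on the polynomials of rounds $1,\dots,t$, and suppose that $t$ is good. Two edges of the path with the same name $\psi_t$ then project to the same edge of $X_t$.

Take even vertices $u,u'$ on the path with $u^{-1}u'\notin E_{t+1}$. By Corollary A.2, the segment from $u$ to $u'$ has nonzero flow on some edge of $X_t$. The edges of the segment lying above that edge split into classes according to their names. Hence some name has a nonzero signed count along the segment. This count has absolute value at most $D<P$.

The segment has at most $D$ names, so the values of $f_{t+1}$ at these names are independent and uniform in $\mathbb F_P$. The difference $\varphi_{t+1}(u')-\varphi_{t+1}(u)$ is a linear combination of these values with a nonzero coefficient. It vanishes with probability $1/P$. There are at most $D^2$ pairs $u,u'$, so $t+1$ fails to be good with probability at most $D^2/P$.

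Thus $s$ is good with the stated probability. Since $g_s>D$, distinct even vertices on the path then have distinct values of $\varphi_s$. An edge is determined by its even endpoint and its label, so the names are distinct. ∎

### B.3 Proofs of Theorems 4.1 and 4.2

The decoder assigns logit $\ln(k+1)$ to the tokens that are legal at the computed depth, and logit $0$ to the others. Whenever (2) holds, the legal tokens are exactly those of probability at least $\epsilon=1/(k+1)$.

For Theorem 4.2, take a prime $P\in(D^3/\delta,\,4D^3/\delta]$. Since $s\le D$, Lemma B.2 gives (2) with probability at least $1-\delta$.

For Theorem 4.1, take a prime $P\in(D^3k^{D+1},\,2D^3k^{D+1}]$. There are at most $k^{D+1}$ vertices of depth at most $D$. By a union bound, some choice of the polynomials works for all of them. Every token of a string in the language then has probability at least $\epsilon$. In any other string, the first illegal token follows a legal prefix and has probability less than $\epsilon$. Finally, $\log(kP)=O(D\log k)$. ∎

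### B.4 Extensions

**Scalar positional encoding.** The sign $\sigma_i$ can be computed from $i/n$, using normalized keys as in Merrill and Sabharwal (2024).

A uniform head gives the mean $(i+1)/(2n)$ of the encodings, and hence $1/n$. Layer normalization then gives a unit key proportional to $(i,1)$ and a unit query proportional to $(i/2,1)$. In a second layer, a hard head retrieves $j/n$ for a best-matching $j\le i$. If $i$ is even, then $j=i/2$.

So $y=|2j-i|/n-1/(2n)$ is negative for even $i$ and positive for odd $i$. Normalizing $(y,-y)$ yields $\sigma_i$. These quantities depend only on $n$ and $i$, so the content stays finite. The two layers replace the first layer of Section 5.2, for a total of $s+4$.

**Recognition.** Run the exact construction with depth bound $D+1$, giving $\omega$ the value zero in every head. Flag each position whose computed depth is $D+1$. The first position that exceeds depth $D$, if there is one, is flagged correctly. If there is none, no position is flagged and $\omega$ reads the final depth.

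One more uniform layer gives $\omega$ the pair $(\text{number of flags},1)/n$. Clip the first entry at the second with a ReLU and apply Lemma B.1. Accept if there is no flag and the final depth is $0$. Since $s_k(D+1)\le s+1$, this takes at most $s+5$ layers.

### B.5 Recurrent Models

In the augmented index problem, Alice holds $x\in\{1,2\}^m$, and Bob holds $j$ and $x_{j+1},\dots,x_m$. Bob must output $x_j$ after one message from Alice. With shared randomness and error at most $1/3$, the message needs $\Omega(m)$ bits (Miltersen et al., 1998; Bar-Yossef et al., 2004).

Let $k\ge3$ and $m=\lfloor(D-1)/2\rfloor$. Alice runs the recurrent model on $\gamma\,q_3q_{x_1}\cdots q_3q_{x_m}$ and sends its state. Bob closes marks until the depth is $2j$. He then appends $q_1$, followed by $D-2j-1$ marks of the alternating string $q_2q_3q_2\cdots$.

The resulting prefix is legal. Its depth is $D-2$ if $x_j=1$ and $D$ if $x_j=2$, so the set of legal next tokens reveals $x_j$. The state therefore has $\Omega(D)$ bits.

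## C Theoretical Limits on the Number of Layers

Fix an $L$-layer causal network with content bound $K$. We construct two strings that spell different elements of $G$ but look the same to all later positions. The main step shows that if $a$ and $b$ can be hidden from $t$ layers, then $[a,b]$ can be hidden from $t+1$ layers. We then arrange the commutators so that the strings stay shallow.

We use the following consequence of the finite VC dimension of semialgebraic families (Goldberg and Jerrum, 1995) and Sauer's lemma (Sauer, 1972).

**Fact C.1.** For every semialgebraic set $Z\subseteq\mathbb R^a\times\mathbb R^b$ there is a constant $V$ with this property. For any $y_1,\dots,y_N\in\mathbb R^b$, the vector $(\mathbf 1[(\alpha,y_j)\in Z])_{j\le N}$ takes at most $(N+1)^V$ values as $\alpha$ ranges over $\mathbb R^a$.

### C.1 Hidden Elements

A *prefix set* is a nonempty set of strings in $\gamma\Sigma^*$ that all have the same length.

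**Definition C.2.** An element $a\in G$ is *$(t,R)$-hidden* if for all $M,m\ge1$ there is $N\ge1$ such that the following holds. For every prefix set $\mathcal S$ of size at most $M$, there are $u^0,u^1\in\Sigma^N$ such that

1. $u^0$ spells $1$ and $u^1$ spells $a$;
2. all prefixes of $u^0$ and $u^1$ have depth at most $R$;
3. for all $p\in\mathcal S$ and $z\in(\Sigma\cup\{\omega\})^m$, the inputs $pu^0z$ and $pu^1z$ give the same representations at the last $m$ positions in layers $0,\dots,t$.

The length $N$ is chosen before the prefixes are known. This lets us fix the total input length, and with it the positional encodings, before choosing any marks. The identity is $(t,1)$-hidden, with $u^0=u^1=q_1q_1$.

**Lemma C.3 (Concatenation).** Let $a_1,\dots,a_r$ be $(t,R)$-hidden, and let $M,m\ge1$. There are lengths $N_1,\dots,N_r$ with the following property. For every prefix set $\mathcal S$ of size at most $M$, there are blocks $u_b^0,u_b^1\in\Sigma^{N_b}$ that satisfy conditions (1) and (2) for $a_b$, such that on all inputs
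$$p\,u_1^{y_1}\cdots u_r^{y_r}\,z\qquad\big(p\in\mathcal S,\ y\in\{0,1\}^r,\ z\in(\Sigma\cup\{\omega\})^m\big)$$
the representations in layers $0,\dots,t$ depend only on $p$ inside $p$, only on $(p,y_b)$ inside block $b$, and only on $(p,z)$ inside $z$.

*Proof.* Choose the lengths from right to left. Let $N_b$ be given by Definition C.2 for $a_b$, with prefix bound $M2^r$ and suffix length $m+N_{b+1}+\dots+N_r$.

Given $\mathcal S$, choose the blocks from left to right. For block $b$, use the prefix set of all strings $p\,u_1^{y_1}\cdots u_{b-1}^{y_{b-1}}$.

All the inputs have the same length. Changing $y_b$ affects no earlier position, by causality. In layers $0,\dots,t$ it affects no later position, by condition (3). Changing $z$ affects no position before $z$. ∎

**Lemma C.4 (Products).** If $a_1,\dots,a_r$ are $(t,R)$-hidden and every partial product $a_1\cdots a_j$ has length at most $\rho$, then $a_1\cdots a_r$ is $(t,R+\rho)$-hidden.

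*Proof.* In Lemma C.3, take $y$ to be all zeros for $u^0$ and all ones for $u^1$. Each block starts at depth at most $\rho$ and adds at most $R$. ∎

**Lemma C.5 (Commutators).** Let $t<L$. If $a,b,a^{-1},b^{-1}$ are $(t,R)$-hidden and $|a|,|b|\le\rho$, then $[a,b]$ is $(t+1,R+5\rho)$-hidden.

*Proof.* Fix $M,m$, and let $c$ be a large integer, to be chosen in terms of $M,m$ and the network. Apply Lemma C.3 to $c$ repetitions of the sequence $a,b,a^{-1},b^{-1}$. Let $N$ be the total length of the blocks, and let $\mathcal S$ be given.

For $x\in\{0,1\}^c$ and $j\in\{1,\dots,c\}$, define $u(x,j)\in\Sigma^N$ as follows. In repetition $l$, the blocks for $a$ and $a^{-1}$ both use option $x_l$. The blocks for $b$ and $b^{-1}$ both use option $\mathbf 1[l=j]$.

Every repetition other than the $j$-th spells $1$. Hence $u(x,j)$ spells $[a,b]^{x_j}$. Each block starts at depth at most $5\rho$, so all prefixes have depth at most $R+5\rho$.

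Fix $p\in\mathcal S$, a suffix $z$, and a position $i$ in $z$. Consider layer $t+1$ at position $i$ on the inputs $p\,u(x,j)\,z$. Let $J$ be the set of positions in the blocks for $a^{\pm1}$, and let $J'$ be the remaining positions up to $i$. By Lemma C.3, the layer-$t$ representations have three properties:

- at position $i$, they depend on neither $x$ nor $j$;
- on $J$, they do not depend on $j$;
- on $J'$, they do not depend on $x$.

For each head, summarize each of the sets $J$ and $J'$ by a real vector of fixed dimension:

- for softmax, the sum of the exponentiated scores and the correspondingly weighted sum of the values;
- for leftmost or rightmost hard attention, the highest score, the selected position and its value;
- for averaging hard attention, the highest score, the number of positions attaining it and the sum of their values.

In each case, the output of the head is a fixed semialgebraic function of the two summaries. Therefore
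$$\mathbf x_{i,t+1}=\Phi(\alpha_x,\eta_j),$$
where $\alpha_x$ lists the summaries of $J$, and $\eta_j$ lists the summaries of $J'$ together with $\mathbf x_{i,t}$. The semialgebraic map $\Phi$ depends only on the layer. In particular, it does not depend on $c$ or on the input length.

By finite content, $\mathbf x_{i,t+1}$ lies in a set $Q$ of at most $K$ vectors. So the function $j\mapsto\Phi(\alpha_x,\eta_j)$ is determined by the at most $cK$ tests
$$\Phi(\alpha_x,\eta_j)=\mathbf y\qquad(1\le j\le c,\ \mathbf y\in Q).$$
Apply Fact C.1 to the graph of $\Phi$. As $x$ varies, there are at most $(cK+1)^V$ such functions.

There are at most $Mm(k+1)^m$ triples $(p,z,i)$. Choose $c$ so that
$$(cK+1)^{VMm(k+1)^m}<2^c .$$
Then two distinct vectors $x,x'$ give the same function of $j$ for every triple. After exchanging them if necessary, there is $j$ with $x_j=0$ and $x'_j=1$.

Take $u^0=u(x,j)$ and $u^1=u(x',j)$. They spell $1$ and $[a,b]$. The suffix representations agree in layer $t+1$ by the choice of $x,x'$, and in the lower layers by Lemma C.3. ∎

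### C.2 Keeping the Strings Shallow

Applying Lemma A.1 repeatedly could multiply the lengths by a constant at every layer, which would lose the leading constant in Corollary 4.4. We avoid this by working inside the graphs traced by one shortest word, and cutting long loops into short ones at each step.

**Lemma C.6.** Let $h\in E_L$ be nontrivial, of length $g=g_L$. Then $h$ is $(L,(15L+2)g)$-hidden.

*Proof.* For $0\le t\le L$, the reduced word $h$ traces a closed walk in $X_t$ from the identity vertex $o$. Let $\Gamma_t$ be the subgraph that it uses. The projection $X_{t+1}\to X_t$ maps $\Gamma_{t+1}$ into $\Gamma_t$.

Put $R_t=(15t+2)g$. We prove the following claim by induction on $t$.

> Every element spelled by a closed walk at $o$ in $\Gamma_t$ of length at most $2g$ is $(t,R_t)$-hidden.

Taking $t=L$ and the walk $h$ then proves the lemma.

For $t=0$, a nonempty closed walk has even length. Let $u^1$ be its string, and let $u^0$ be the power of $q_1q_1$ of the same length. Layer $0$ at a suffix position depends only on its token, its position and the input length. So the claim holds.

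Assume the claim for some $t<L$.

*Closed walks of length at most $g$.* Such a walk at $o$ in $\Gamma_{t+1}$ spells an element of $E_{t+1}$. Its projection lies in $\Gamma_t$ and has zero flow, by Corollary A.2. By Lemma A.1, the element is a product of commutators $[a_j,b_j]$ whose partial products have length at most $2g$. Each $a_j^{\pm1}$ and $b_j^{\pm1}$ is spelled by a closed walk at $o$ in $\Gamma_t$ of length at most $2g$, and so is $(t,R_t)$-hidden.

By Lemma C.5, each commutator is $(t+1,R_t+10g)$-hidden. By Lemma C.4, their product is $(t+1,R_t+12g)$-hidden.

*Closed walks of length at most $2g$.* Let $e_1\cdots e_r$ be such a walk at $o$ in $\Gamma_{t+1}$. Let $\pi_j$ be a shortest path in $\Gamma_{t+1}$ from $o$ to the vertex reached after $j$ steps. The paths $\pi_0$ and $\pi_r$ are empty.

Every edge of $\Gamma_{t+1}$ lies on a closed walk through $o$ of length $g$. Hence each loop $\pi_{j-1}e_j\bar\pi_j$ has length at most $g$, and the previous case applies to it. The product of the first $j$ loops spells the same element as $e_1\cdots e_j\bar\pi_j$, which has length at most $3g$. By Lemma C.4, the element spelled by $e_1\cdots e_r$ is $(t+1,R_t+15g)$-hidden. This completes the induction. ∎

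### C.3 Proof of Theorem 4.3

Since $k\ge3$, Lemma A.3 gives $g_L<\infty$. Suppose that $D\ge(15L+2)g_L$, and take $h$ as in Lemma C.6. Apply Definition C.2 with $\mathcal S=\{\gamma\}$.

*Recognition.* Take $m=1$ and $z=\omega$. Then $\gamma u^0\omega$ is in $\mathsf{Quote}_{k,D}$ and $\gamma u^1\omega$ is not. The decoder receives the same vector on both strings, a contradiction.

*Generation.* Take $m=2$ and $z=q_1q_1$. Both $\gamma u^0z$ and $\gamma u^1z$ are legal prefixes, because $g_L+1\le D$. Each extends to a string of the language, so all their tokens after $\gamma$ have probability at least $\epsilon$.

The first prefix has depth $0$, so $\omega$ has probability at least $\epsilon$ after it. The decoder receives the same vector on the second prefix. The network therefore generates $\gamma u^1z\omega$, whose marks spell $h\ne1$. This is again a contradiction.

Hence $D<(15L+2)g_L$.

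For the second inequality, note that $s\ge1$ because $D\ge2$. It is immediate if $L\ge s$. If $L<s$, Lemma A.3 and the definition of $s$ give
$$3^{\,s-1-L}\,g_L\le g_{s-1}\le D<(15L+2)\,g_L<15s\,g_L .$$
So $L>s-1-\log_3(15s)>s-\log_3s-4$. ∎
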